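# A Large-Table Characterization of the Dirichlet Distribution with Application to Learning Causal Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Give the networks $s\to t$ and $t\to s$ priors with globally and locally independent parameters, and let the numbers of states of $s$ and $t$ grow at comparable rates. Assume that the conditional probabilities, scaled by the number of states, have bounded moments and means bounded away from zero. We consider the Bayes error in deciding the direction of the arc from one observational database whose size is at least a fixed fraction of the number of cells. If this error stays away from zero, then both priors on the conditional probabilities agree asymptotically, in their typical fixed-dimensional marginals, with a single Dirichlet distribution. We apply the result to equivalent networks on any fixed number of variables.

## 1 Introduction

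Bayesian methods for learning belief networks rank structures by their posterior probability given a database [CH92, HGC95]. The ranking depends on a prior for the parameters of each structure, and two assumptions about this prior are customary [SL90]. *Global independence* says that different nodes have independent parameters. *Local independence* says that the distributions of one node, given different configurations of its parents, are independent.

Geiger and Heckerman [GH95, GH97] studied a third assumption: equivalent networks, such as $s\to t$ and $t\to s$, induce the same prior on the joint distribution. They proved that the Dirichlet is the only positive density that satisfies all three. One equivalent sample size must then describe the user's confidence in every parameter. They also observed that the third assumption is unwarranted when arcs are causal.

This paper asks what happens when that assumption is dropped. By their theorem, other priors give the two directions different scores on some databases. It does not follow that the scores find the right direction. With a fixed number of states and positive prior densities, the probability of error remains positive even when the joint distribution is known exactly.

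We show that large tables behave differently. Suppose the numbers of states grow at comparable rates, the priors on the conditional probabilities obey the moment bounds of Section 2, and the parameters are drawn from the prior of the true network. Then the posterior probability of the true direction tends to one unless, along a subsequence, the two priors approach one Dirichlet distribution with one equivalent sample size. No density, symmetry or parametric form is assumed, and the priors on the marginal of the cause are arbitrary. Any fixed positive number of cases per cell suffices, even a number far below one.

Earlier refinements of the characterization concern exact independence. Massam and Wesołowski [MW16] prove it without a density, and Rusakov and Geiger [RG01] show that local independence cannot be omitted. Dhir, Power and van der Wilk [DPW24] show that two causal models can have identical marginal likelihoods only if their priors factorize in both directions. Their analysis allows a positive probability of error.

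For categorical variables, Chalupka, Eberhardt and Perona [CEP16] found numerically that the error under uniform priors falls quickly with the number of states. Liu and Chan [LC16] infer direction from the dependence between a marginal and the rows of a conditional table, and support the method by experiments. Compton et al. [CKGK20] prove identifiability with many states for random functions driven by low-entropy noise. Our theorem treats all priors within the moment bounds and locates the exceptions. The Dirichlet plays the part that the Gaussian plays for linear causal models [SHHK06].

Section 2 states the theorem. Section 3 applies it to particular priors and to larger networks, and Section 4 describes its limits. The appendix contains the proof.

## 2 Background and Technical Summary

Let $s$ have $k$ states and $t$ have $n$ states. Write $\theta_{ij}$ for the joint probabilities, $\theta_{i\cdot}$ and $\theta_{\cdot j}$ for the marginals, and $\theta_{j|i}$ and $\theta_{i|j}$ for the conditionals. The symbol $\operatorname{av}$ denotes an average over the indicated indices.

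The network $B_1$ is $s\to t$. Under its prior $\Pi_1$, the vector $(\theta_{i\cdot})_i$ and the $k$ rows $(\theta_{j|i})_j$ are mutually independent. The network $B_2$ is $t\to s$. Under its prior $\Pi_2$, the vector $(\theta_{\cdot j})_j$ and the $n$ columns $(\theta_{i|j})_i$ are mutually independent.

The distribution $\mathrm{Dir}(\alpha)$ is obtained by normalizing independent gamma variables with shapes $\alpha_{ij}$ and a common scale. Its equivalent sample size is $\sum_{ij}\alpha_{ij}$. The following fact is known [DL93, GH95].

**Lemma 1** *A Dirichlet distribution has the independence properties required of both $\Pi_1$ and $\Pi_2$.*

A database $D$ consists of $N$ complete cases, independent given $\theta$. When the two networks are equally probable, the least probability of choosing the wrong one is

$$\mathrm{err}=\tfrac12\sum_D\min\{p(D|B_1),\,p(D|B_2)\}.$$

The expected posterior probability of the wrong network is at most $2\,\mathrm{err}$. By Lemma 1 we may take $\Pi_1=\Pi_2=\mathrm{Dir}(\alpha)$, and then $\mathrm{err}=\frac12$.

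We consider a sequence of such problems in which $k,n\to\infty$ and $k/n$ is bounded away from $0$ and $\infty$. The index of the sequence is suppressed. The priors are *regular* if there are constants $c>0$ and $C_1,C_2,\ldots$ such that, throughout the sequence,

$$E(n\theta_{j|i})\ge c,\qquad E(n\theta_{j|i})^r\le C_r\qquad\text{for all }i,j,r\tag{1}$$

under $\Pi_1$, and the same bounds hold for $k\theta_{i|j}$ under $\Pi_2$.

Let $d$ be the bounded Lipschitz distance between probability laws. We call the priors *asymptotically Dirichlet* if there are exponents $\alpha_{ij}=m_{ij}/\kappa$ for which (a) and (b) below hold. Here $\kappa>0$ is bounded above, and the $m_{ij}$ have average one and are bounded away from $0$ and $\infty$. The equivalent sample size is thus $kn/\kappa$.

**(a)** Fix any $r$, and choose a row $i$ and distinct columns $j_1,\ldots,j_r$ uniformly at random. The expected distance $d$ between the laws of $(n\theta_{j_1|i},\ldots,n\theta_{j_r|i})$ under $\Pi_1$ and under $\mathrm{Dir}(\alpha)$ tends to zero. The same holds for $\Pi_2$, with rows and columns exchanged.

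**(b)** Let $p_i$ be the mean of $\theta_{i\cdot}$ under $\mathrm{Dir}(\alpha)$, and put $z_i=\sqrt{kn/p_i}\,(\theta_{i\cdot}-p_i)$. For every $\varepsilon>0$ and every sequence of nonrandom vectors $y$ with $\operatorname{av}_i y_i^2\le1$,

$$\liminf\ \Pi_1\big(|\operatorname{av}_i z_i^2-\kappa|+|\operatorname{av}_i y_iz_i|\le\varepsilon\big)>0.$$

The same holds for $\Pi_2$, with rows and columns exchanged.

Condition (b) says that the marginal has the center and the dispersion prescribed by the same Dirichlet distribution. Only positive probability can be required, because mixing the prior of the marginal with an arbitrary law keeps the error away from zero.

**Theorem 2** *Let $k,n\to\infty$ at comparable rates, let $\Pi_1$ and $\Pi_2$ be regular, and let $N\ge\lambda kn$ for a constant $\lambda>0$. If $\mathrm{err}$ is bounded away from zero, then the priors are asymptotically Dirichlet. Hence, if no subsequence is asymptotically Dirichlet, then $\mathrm{err}\to0$.*

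The exponent in the sample size cannot be lowered.

**Proposition 3** *For every $a>0$ there are regular priors, with no asymptotically Dirichlet subsequence, for which $\mathrm{err}\to\frac12$ whenever $N\le(kn)^{1-a}$.*

**Proof:** Let $k=n$ be even, and choose $r\ge2$ with $a(r+1)>1$. Gauss–Legendre quadrature gives a variable $V$, symmetric about $\frac12$, that takes finitely many values in $(0,1)$ and has the first $r$ moments of the uniform law.

Start from the Dirichlet distribution with all exponents one, and divide each row into fixed pairs of cells. The proportions within the pairs are uniform, and are independent of each other and of the masses of the pairs. Replace them by independent copies of $V$ to obtain $\Pi_1$. Transpose the construction to obtain $\Pi_2$. Both priors are regular.

A database with at most $r$ cases in every pair has the same probability under $\Pi_1$ as under the Dirichlet prior. The other databases have total probability $O(n^2(N/n^2)^{r+1})=o(1)$. The same is true of $\Pi_2$, so $\mathrm{err}\to\frac12$.

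Finally, $n\theta_{j|i}$ converges in law to the product of $V$ and an independent gamma variable of shape 2 and scale 1. This limit has mean and variance one. If it were gamma it would be exponential, and $V$ would have all the moments of the uniform law. That is impossible, so (a) fails. □

The proof of Theorem 2 divides the database into two parts. If the direction cannot be identified, the two networks make nearly the same predictions after the first part. On the second part we correlate each row total with a contrast inside that row. The correlation vanishes under $B_1$. Under $B_2$ it vanishes only if the posterior variance of a cell is proportional to its posterior mean along the row. This forces gamma laws with one scale in each row. The same argument for columns makes the scale common to the table.

The proof uses several known ideas: the telescoping of Hellinger affinities [Ka48], the link between concentration and coupling [Ma86], the decay of posterior correlations as observations accumulate [Mo08, El20], and the characterization of conjugate priors by linear posterior means [DY79].

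## 3 Implications for Learning

We begin with three examples for two variables, under the hypotheses of Theorem 2.

First, suppose each row of $\Pi_1$ is obtained by normalizing $n$ independent copies of a positive variable $W$ whose moments are all finite. This prior is regular: $n\theta_{j|i}$ has mean one and is at most $n$, and the average of the weights falls below $EW/2$ with exponentially small probability. The law of $n\theta_{j|i}$ tends to that of $W/EW$. If $W$ is neither gamma nor constant, (a) fails. The direction is then identified against every regular prior for $B_2$. Uniform and lognormal weights are examples.

Second, suppose the rows of $\Pi_1$ and the columns of $\Pi_2$ are Dirichlet, with exponents $\alpha^1_{ij}$ and $\alpha^2_{ij}$ in a fixed compact subset of $(0,\infty)$. The scaled entries are nearly gamma with these shapes. By (a), the direction is identified whenever $\operatorname{av}_{ij}|\alpha^1_{ij}-\alpha^2_{ij}|$ stays away from zero.

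Third, let the rows of $\Pi_1$ be uniform on the simplex, and let the marginal be Dirichlet with all exponents $gn$, for a constant $g>0$. When $g\ne1$, the user has different confidence in the marginal and in the conditionals. This is the situation that [GH95] found a joint Dirichlet prior unable to express. Condition (a) would force $\kappa\to1$ and $m_{ij}\to1$ for most cells. Taking $y$ proportional to $Ez$ in (b) would force $\operatorname{av}_i(Ez_i)^2\to0$. But then $\operatorname{av}_iz_i^2\to1/g$, which contradicts (b). So the direction is identified for every $g\ne1$.

We now turn to larger networks. Two structures are equivalent exactly when they have the same adjacencies and the same v-structures [VP90].

**Lemma 4** *If $B$ and $B'$ are distinct equivalent structures, there are nodes $v,w$ and a set $S$ of other nodes such that $w$ has parents $S\cup\{v\}$ in $B$ and $v$ has parents $S\cup\{w\}$ in $B'$.*

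**Proof:** Delete common sinks until none is left. The structures remain distinct and equivalent, and the remaining parent sets are unchanged. Let $v$ be a sink of $B'$, and let $w$ be its last child in a topological order of $B$. Let $S$ consist of the other neighbors of $v$.

Each $u\in S$ is adjacent to $w$, since otherwise $u\to v\leftarrow w$ would be a v-structure of $B'$ only. It precedes $w$ in $B$, so it is a parent of $w$ there. Conversely, every parent $u\ne v$ of $w$ in $B$ is adjacent to $v$, since otherwise $u\to w\leftarrow v$ would be a v-structure of $B$ only. □

Fix the number of variables, and let their numbers of states grow at comparable rates. Give each structure a prior with global and local independence. Assume the bounds (1) at every node that has a parent, with $n$ replaced by the number of states of that node. The priors of different structures need not be related.

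**Theorem 5** *Under these assumptions, let $B,B',v,w,S$ be as in Lemma 4. Let $N$ be at least $\lambda$ times the number of configurations of $S\cup\{v,w\}$. Suppose the error in deciding between $B$ and $B'$ is bounded away from zero. Then, for some sequence of configurations $\sigma$ of $S$, the prior of $p(w|v,\sigma)$ in $B$ and the prior of $p(v|w,\sigma)$ in $B'$ satisfy (a) with a common Dirichlet distribution.*

**Proof:** Let $D^S$ be the part of the database that records $S$, and let $\sigma$ be its most frequent configuration. The number of cases with $S=\sigma$ is at least $\lambda$ times the number of configurations of $\{v,w\}$.

In $B$, the distribution of $S\cup\{v\}$ depends only on the tables of ancestors of $w$. Hence, given $D^S$, the rows of $p(w|v,\sigma)$ keep their priors and are independent of each other and of $p(v|\sigma)$. The symmetric statement holds in $B'$. Given $D^S$, the cases with $S=\sigma$ therefore form a problem covered by Theorem 2, which places no condition on the priors of the marginals.

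Call the error of this problem $\mathrm{err}(D^S)$. Discarding data cannot reduce the error, so

$$\mathrm{err}\le\sum\big(p(D^S|B)+p(D^S|B')\big)\,\mathrm{err}(D^S),$$

where the sum is over the values of $D^S$ that are possible under both structures. Some value has $\mathrm{err}(D^S)\ge\mathrm{err}/2$. Apply Theorem 2 to it. □

**Corollary 6** *Fix an equivalence class whose structures have at most $q$ parents per node, and a positive prior on this class. Let every variable have $k\to\infty$ states. Assume global and local independence, with arbitrary priors at the roots. Let all other rows be normalized independent copies of a positive variable $W$ that has finite moments and is neither gamma nor constant. If $N\ge\lambda k^{q+1}$, the posterior probability of the generating structure tends to one in probability.*

**Proof:** By the first example and Theorem 5, the error tends to zero for each of the finitely many pairs of structures. □

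## 4 Discussion

Theorem 2 gives a necessary condition for the direction to remain hidden, and Dirichlet priors do hide it. We do not claim that every asymptotically Dirichlet pair does. Such a pair may differ in features finer than (a) and (b).

The lower bound on the means cannot be dropped. Place probability $\frac12$ on each of two diagonal blocks of the table, and give the blocks independent Dirichlet priors. This law has independent parameters in both networks, although the blocks may have different equivalent sample sizes.

The upper bounds on the moments exclude sparse priors, such as a Dirichlet prior whose equivalent sample size stays fixed as the table grows. We have not treated these priors, nor tables in which one variable has far more states than the other.

Finally, the error is an average over priors that are known to the learner. A point mass at any joint distribution has independent parameters in both networks. Independence alone therefore cannot orient the arc for every individual distribution.

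## Appendix: Proof

### Notation

Put

$$P_i=k\theta_{i\cdot},\quad K_{ij}=n\theta_{j|i},\quad Q_j=n\theta_{\cdot j},\quad L_{ij}=k\theta_{i|j},\quad X_{ij}=P_iK_{ij}=Q_jL_{ij}.$$

For vectors, $|x|_1=\operatorname{av}_i|x_i|$ and $|x|_2^2=\operatorname{av}_ix_i^2$. The Euclidean and Frobenius norms are both written $\|\cdot\|$. The letter $C$ denotes a constant, and $x\lesssim y$ means $x\le n^{o(1)}y$.

A number is *small* if it is $O(n^{-a})$ for some constant $a>0$. A random variable is small if its mean absolute value is small. Every statement has a *mirror image*, obtained by exchanging rows with columns and $B_1$ with $B_2$.

Let cases arrive according to a Poisson process of rate $kn$, and observe them until time $3T$, where $T=\lambda/6$. Given $\theta$, the cell counts $M_{ij}(\tau)$ are independent Poisson processes with rates $X_{ij}$. Write $\mathbb P_1,\mathbb P_2$ for probability under the two priors, and $\mathbb P_1^P,\mathbb P_2^Q$ when the marginal is held fixed.

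Let $\mu$ be the minimum of the two laws of the observations, and call its total mass the *overlap*. At most $N$ cases arrive with probability $1-o(1)$, so the overlap is at least $2\,\mathrm{err}-o(1)$. It therefore eventually exceeds a constant $\delta>0$.

An observable event is *typical* if its complement has $\mu$-measure $o(1)$. An observable event whose probability tends to one under either prior is typical. We use the following rule, which follows from $\min(x+x',y)\le\min(x,y)+x'$.

**Conditioning rule.** If $E$ is typical and $\mathbb P_1(E,\ P\notin A)\to0$, then $\Pi_1(P\in A)\ge\delta-o(1)$. Conditioning $\Pi_1$ on $P\in A$ preserves its independence properties and leaves an overlap of at least $\delta-o(1)$.

### Preliminary Lemmas

**Lemma 7** *Let the $k\times n$ matrix $\xi$ have independent centered columns with covariance matrices $\Gamma^j$. Let $w_{ij}$ be constants with $|w_{ij}|\le C$. Then*

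$$E\Big[\frac1{kn}\sum_i\Big(\sum_j\xi_{ij}\Big)\Big(\sum_jw_{ij}\xi_{ij}\Big)-\operatorname{av}_{ij}w_{ij}\xi_{ij}^2\Big]^2\le\frac{2C^2}{k^2}\operatorname{av}_j\|\Gamma^j\|^2 .$$

**Proof:** The expression in brackets is $(kn)^{-1}\sum_{j\ne l}S_{jl}$, where $S_{jl}=\sum_i\xi_{ij}w_{il}\xi_{il}$. Terms belonging to different unordered pairs are orthogonal. Also

$$ES_{jl}^2=\sum_{i,i'}w_{il}w_{i'l}\Gamma^j_{ii'}\Gamma^l_{ii'}\le C^2\|\Gamma^j\|\|\Gamma^l\|.$$

Sum these bounds and apply the Cauchy–Schwarz inequality. □

Let $\mathcal K$ be the set of laws on $[0,\infty)$ that satisfy a fixed positive lower bound on the mean and a fixed upper bound on each moment. It is weakly compact, and moments are continuous on it. For $\nu\in\mathcal K$, let $\kappa(\nu)$ be the ratio of variance to mean. Let $\nu^*$ be the gamma law with the same mean and scale $\kappa(\nu)$, where scale zero means a point mass.

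If $X$ has law $\nu$ and $M$ given $X$ is Poisson with mean $\tau X$, define

$$h(\ell)=E[X|M=\ell],\qquad\phi(\ell)=E[X;M=\ell],\qquad\psi(\ell)=E[(X-h(\ell))^2;M=\ell].\tag{2}$$

**Lemma 8** *(i) Suppose $\sum_\ell|\psi(\ell)-\beta\phi(\ell)|\to0$ along a sequence of $\nu\in\mathcal K$, $\tau\in[T,2T]$ and real $\beta$. Then $d(\nu,\nu^*)\to0$ and $\beta-\kappa(\nu)/(1+\tau\kappa(\nu))\to0$.*

*(ii) Fix $r$, and consider a sequence of pairs $\nu,\nu'$ of laws of a vector $X\in[0,\infty)^r$, with one-dimensional marginals in $\mathcal K$. Given $X$, draw independent Poisson counts with means $2TX_1,\ldots,2TX_r$. If the total variation distance between the two laws of the counts tends to zero, then $d(\nu,\nu')\to0$.*

**Proof:** (i) The numbers $\beta$ are bounded, since $\sum\phi=EX$ and $\sum\psi\le EX^2$. Each $\phi(\ell)$ and $\psi(\ell)$ is continuous in $(\nu,\tau)$. By compactness it suffices to treat the case $\psi=\beta\phi$.

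We have $h(\ell)=E[X^{\ell+1}e^{-\tau X}]/E[X^\ell e^{-\tau X}]>0$, and so $E[X^2|M=\ell]=h(\ell)h(\ell+1)$. Thus $h(\ell+1)-h(\ell)=\beta\ge0$. The law proportional to $e^{-\tau x}\nu(dx)$ has $r$th moment $\prod_{\ell<r}(h(0)+\ell\beta)$. These moments determine a gamma law of scale $\beta$. Since $\nu$ has finite mass, $\tau\beta<1$, and $\nu$ is gamma with scale $\beta/(1-\tau\beta)$.

(ii) The generating function of the counts gives the Laplace transform of $\nu$ on $[0,2T]^r$, which determines $\nu$. The map from $\nu$ to the law of the counts is thus a continuous injection on a compact set. Its inverse is uniformly continuous. □

### Localizing the Marginals

We modify the priors in three steps. The first changes them by $o(1)$ in total variation. The other two condition the marginals on events whose probabilities are bounded away from zero. Conditions (a) and (b) for the modified priors therefore imply them for the original ones.

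By (1) and Markov's inequality with high moments, there is $R_0\lesssim1$, tending to infinity, such that $\Pi_1(\max K_{ij}\le R_0)\to1$ and $\Pi_2(\max L_{ij}\le R_0)\to1$. Condition on these events. They are product events, so independence is preserved. The bounds (1) hold with new constants.

Next put $\hat P_i=\operatorname{av}_jM_{ij}(T)/T$ and $\hat Q_j=\operatorname{av}_iM_{ij}(T)/T$. Under $\Pi_2$ we have $P_i=\operatorname{av}_jQ_jL_{ij}\le R_0$. By Poisson tail bounds, the event $\max\hat P_i\le2R_0$ is typical. Its probability tends to zero uniformly when some $P_i$ exceeds $R=3R_0$. By the conditioning rule and its mirror image, we may assume that $P_i,K_{ij}\le R$ under $\Pi_1$ and $Q_j,L_{ij}\le R$ under $\Pi_2$.

For the third step, let $\bar K_{ij}=E_1K_{ij}$ and $\bar L_{ij}=E_2L_{ij}$, and define

$$(\bar Kx)_j=\operatorname{av}_i\bar K_{ij}x_i,\qquad(\bar Ly)_i=\operatorname{av}_j\bar L_{ij}y_j.$$

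These maps preserve averages and do not increase $|\cdot|_1$. By (1),

$$|\bar Kx|_1\le(1-c)|x|_1+c|\operatorname{av}_ix_i|,\qquad|\bar Kx|_2\le C|x|_1,\tag{3}$$

and likewise for $\bar L$. Hence there are vectors $\bar P,\bar Q$ of average one with $\bar Q=\bar K\bar P$ and $\bar P=\bar L\bar Q$. Their entries lie in $[c,C]$.

Define the observable residuals

$$e=\hat P-\bar L\hat Q,\qquad f=\hat Q-\bar K\hat P,\qquad g=\operatorname{av}_i\hat P_i-1.$$

The vector $x=\hat P-\bar P-e$ has average $g$ and satisfies $x=\bar Lf+\bar L\bar Ke+\bar L\bar Kx$. The first inequality in (3) gives $c|x|_1\le|\bar Lf|_1+|\bar Ke|_1+c|g|$. The second then gives

$$|\hat P-\bar P-e|_2\le C\big(|\bar Lf|_2+|\bar Ke|_2+|g|\big).\tag{4}$$

Under $\mathbb P_1^P$, each coordinate of $\hat P-P$ and of $\hat Q-\bar KP$ is centered with variance $\lesssim1/n$. For the latter we use the independence of the rows. Thus $E_1|f|_1\lesssim n^{-1/2}$, and similarly $E_2|e|_1\lesssim n^{-1/2}$. Also $Eg^2=1/(Tkn)$.

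By (3) and (4), the event $|\hat P-\bar P|_1\le n^{-1/4}$ is typical. The conditioning rule and its mirror image let us assume, from now on, that

$$|P-\bar P|_1\le n^{-1/5}\ \text{ under }\Pi_1,\qquad|Q-\bar Q|_1\le n^{-1/5}\ \text{ under }\Pi_2.\tag{5}$$

Fixed values of $P$ and $Q$ are taken to satisfy (5) and to be bounded by $R$. All estimates are uniform over such values, which include $\bar P$ and $\bar Q$.

Let $\nu^1_{ij}$ be the law of $\bar P_iK_{ij}$ under $\Pi_1$, and $\nu^2_{ij}$ the law of $\bar Q_jL_{ij}$ under $\Pi_2$. These laws lie in a fixed set $\mathcal K$. Let $h_{ij},\phi_{ij},\psi_{ij}$ be the functions (2) for $\nu^2_{ij}$.

### Coupling the Two Tables

**Lemma 9** *The tables $M(2T)$ under $\mathbb P_1^P$ and $\mathbb P_2^Q$ have a coupling $(M,M')$ for which $\operatorname{av}_{ij}|M_{ij}-M'_{ij}|$ is small.*

**Proof:** Let $F$ be 1-Lipschitz for the distance $\operatorname{av}_{ij}|M_{ij}-M'_{ij}|$. Under $\mathbb P_1^P$ the rows are independent. Resampling one row changes $F$ by at most the sum of its old and new totals, divided by $kn$. The Efron–Stein inequality gives $\operatorname{Var}F\lesssim1/n$.

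Coupling Poisson variables with the same $K$ shows that replacing $P$ by $\bar P$ changes the mean of $F$ by at most $T|P-\bar P|_1$. Hence $E_1|F-E_1F|$ is small, uniformly in $F$, and so is $E_2|F-E_2F|$.

Integrate the inequality $|E_1F-E_2F|\le|F-E_1F|+|F-E_2F|$ against $\mu$. Since the overlap is bounded below, $|E_1F-E_2F|$ is small. So is the difference of the means under $\mathbb P_1^P$ and $\mathbb P_2^Q$. Kantorovich duality gives the coupling. □

### The Posterior at a Suitable Time

Let $D_\tau$ be the cases observed by time $\tau$. The likelihood factorizes, so each posterior has the independence properties of its prior. We use the following notation, with everything conditional on $D_\tau$.

- Under $\Pi_1$, the means of $P_i$ and $K_{ij}$ are $a_i$ and $u_{ij}$. Row $i$ of $K$ has covariance matrix $U^i$. The mean of $X_{ij}$ is $\rho_{ij}=a_iu_{ij}$.
- Under $\Pi_2$, the means of $Q_j$ and $L_{ij}$ are $b_j$ and $v_{ij}$. Column $j$ of $L$ has covariance matrix $V^j$, and $Q$ has covariance matrix $\Sigma$. The mean of $X_{ij}$ is $\rho'_{ij}=b_jv_{ij}$.

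On data of probability zero, use the prior in place of the posterior. Note that $v_{ij}$ is, $\mathbb P_2$-almost surely, a function of the counts in column $j$. Comparing $b_j$ with the estimator $\operatorname{av}_iM_{ij}(\tau)/\tau$ gives

$$E_2\|Q-b\|^2=E_2\operatorname{tr}\Sigma\le n/(\tau k).\tag{6}$$

Put $H=\sum_{ij}\big(\sqrt{\rho_{ij}}-\sqrt{\rho'_{ij}}\big)^2$.

**Lemma 10** *There is a nonrandom $\tau\in[T,2T]$ at which the following statements and their mirror images hold.*

*(i) $\int H\,d\mu\le C$.*

*(ii) $\operatorname{av}_jE_2[b_j\|V^j\|^2]\lesssim n$ and $E_2\|\Sigma\|^2\lesssim1/n$.*

*(iii) $\operatorname{av}_{ij}E_2|Q_jv_{ij}-h_{ij}(M_{ij}(\tau))|$ is small.*

**Proof:** By Markov's inequality it suffices to prove each bound after integration over $\tau\in[T,2T]$.

(i) Let $A_r$ be the sum of $\sqrt{\mathbb P_1(D)\mathbb P_2(D)}$ over sequences $D$ of $r$ cases. The two predictive probabilities of cell $(i,j)$ are $\rho_{ij}/kn$ and $\rho'_{ij}/kn$. Hence

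$$A_r-A_{r+1}=\frac1{2kn}\sum_D\sqrt{\mathbb P_1(D)\mathbb P_2(D)}\,H(D).$$

The expected time during which exactly $r$ cases have arrived is $1/kn$, and a minimum is at most a geometric mean. The time integral of $\int H\,d\mu$ is therefore at most $2\sum_r(A_r-A_{r+1})\le2$.

(ii) Let $W$ be a bounded vector function of the parameters. A new case in cell $(i,j)$ changes its posterior mean by $\operatorname{Cov}(W,X_{ij}|D_\tau)/\rho'_{ij}$. Such cases arrive at rate $\rho'_{ij}$, and the posterior mean is a martingale. Therefore

$$-\frac d{d\tau}E_2\operatorname{tr}\operatorname{Cov}(W|D_\tau)=E_2\sum_{ij}\frac{\|\operatorname{Cov}(W,X_{ij}|D_\tau)\|^2}{\rho'_{ij}},$$

where terms with $\rho'_{ij}=0$ are zero.

If $W$ is column $j$ of $L$, the right side is at least $E_2[b_j\|V^j\|^2]/R$, and the initial trace is at most $Cn$. If $W=Q$, the right side is at least $kE_2\|\Sigma\|^2/R$, and the expected trace at time $T$ is bounded by (6). Integration gives both bounds.

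(iii) Fix $Q$. Let $I_j$ be the sum of the entropies of the counts in column $j$ at time $2T$, minus their joint entropy, under $\mathbb P_2^Q$. Under $\mathbb P_1^{\bar P}$ the same quantity is zero, because the rows are independent.

The entropies of two coupled integer vectors differ by at most the sum of the entropies of their coordinate differences. An integer variable with mean absolute value $x$ has entropy at most $3\sqrt x$, as one sees by comparing its absolute value with a geometric variable and adding the entropy of its sign. By Lemma 9, $\operatorname{av}_jI_j/k$ is small.

We use the following consequence of the likelihood ratio formula for point processes [Br81]. Suppose a multivariate counting process has bounded intensities $x_i(\tau)$ under one law. Suppose it has intensities $y_i(\tau)$, bounded away from $0$ and $\infty$, under another. The relative entropy of the first law with respect to the second is

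$$E\int\sum_i\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big)d\tau\ \ge\ E\int\sum_i(\sqrt{x_i}-\sqrt{y_i})^2d\tau.\tag{7}$$

Apply this on $[0,2T]$ to the law of column $j$ and the product of the laws of its cells. Given the final counts, the arrival times have the same distribution under both laws. The relative entropy is therefore $I_j$. The intensities are $x_i=Q_jv_{ij}$ and $y_i=Q_j\eta_{ij}(M_{ij}(\tau),\tau Q_j)$, where

$$\eta_{ij}(\ell,q)=\frac{E_2[L_{ij}^{\ell+1}e^{-qL_{ij}}]}{E_2[L_{ij}^\ell e^{-qL_{ij}}]}.$$

If $Q_j=0$, both intensities vanish and there is nothing to estimate. In all cases they are at most $R^2$. So (7) shows that $E|x_i-y_i|$, averaged over cells and integrated over time, is small.

The derivative of $\eta_{ij}$ in $q$ is minus a variance, and is at most $R^2$ in absolute value. Since $h_{ij}(\ell)=\bar Q_j\eta_{ij}(\ell,\tau\bar Q_j)$, we obtain $|y_i-h_{ij}(M_{ij}(\tau))|\lesssim|Q_j-\bar Q_j|$. Now use (5) and average over $Q$. □

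### The Row Test

Fix the time $\tau$ of Lemma 10. Write $M_{ij}=M_{ij}(\tau)$, and let $Y_{ij}$ be the counts in $(\tau,\tau+T]$.

**Lemma 11** *There are numbers $\beta_i$ such that $\operatorname{av}_{ij}\sum_\ell|\psi_{ij}(\ell)-\beta_i\phi_{ij}(\ell)|\to0$.*

**Proof:** Put

$$\Delta_i=\min_\beta\operatorname{av}_j\sum_\ell|\psi_{ij}(\ell)-\beta\phi_{ij}(\ell)|,\qquad\Delta=\operatorname{av}_i\Delta_i.$$

By the Hahn–Banach theorem there are nonrandom numbers $\omega_{ij}(\ell)\in[-1,1]$ such that, for every $i$,

$$\operatorname{av}_j\sum_\ell\omega_{ij}(\ell)\phi_{ij}(\ell)=0,\qquad\operatorname{av}_j\sum_\ell\omega_{ij}(\ell)\psi_{ij}(\ell)=\Delta_i.\tag{8}$$

Let $\gamma_i=\operatorname{av}_j\omega_{ij}(M_{ij})u_{ij}$ and $w_{ij}=\omega_{ij}(M_{ij})-\gamma_i$. These are functions of $D_\tau$. Since $\operatorname{av}_ju_{ij}=1$, we have $|\gamma_i|\le1$, $|w_{ij}|\le2$ and $\sum_jw_{ij}u_{ij}=0$. Define

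$$F_i=\sum_j(Y_{ij}-T\rho'_{ij}),\qquad G_i=\sum_jw_{ij}Y_{ij},\qquad Z=\frac1{kn}\sum_iF_iG_i.$$

We show that $Z$ is typically close both to $T^2\Delta$ and to zero.

*Reduction under $B_2$.* Let $\mathcal G$ be the event $H\le\sqrt n$, which is typical by Lemma 10(i). On $\mathcal G$ we have $\sum_{ij}(\rho_{ij}-\rho'_{ij})^2\lesssim\sqrt n$.

Put $\xi_{ij}=Y_{ij}-TQ_jv_{ij}$. Given $Q$ and $D_\tau$, the columns of $\xi$ are independent and centered, with covariance matrices

$$\Gamma^j=TQ_j\operatorname{diag}(v_{1j},\ldots,v_{kj})+T^2Q_j^2V^j.$$

Every fixed conditional moment of $\xi_{ij}$ is $\lesssim1$. Since $Q_j\le R$ and $E_2[Q_j|D_\tau]=b_j$, Lemma 10(ii) gives $\operatorname{av}_jE_2\|\Gamma^j\|^2\lesssim n$.

Using $\sum_jw_{ij}\rho_{ij}=0$, write

$$F_i=\sum_j\xi_{ij}+T\sum_j(Q_j-b_j)v_{ij},\tag{9}$$

$$G_i=\sum_jw_{ij}\xi_{ij}+T\sum_jw_{ij}(Q_j-b_j)v_{ij}+T\sum_jw_{ij}(\rho'_{ij}-\rho_{ij}).$$

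The first sum in each line has mean square $\lesssim n$. The second has mean square $\lesssim nE_2\|\Sigma\|\lesssim\sqrt n$, by conditioning on $D_\tau$. On $\mathcal G$, the square of the third sum, averaged over $i$, is $\lesssim\sqrt n$.

By the Cauchy–Schwarz inequality, all products except that of the two first sums make a small contribution to $Z$ on $\mathcal G$. Apply Lemma 7 to that product, given $Q$ and $D_\tau$. On $\mathcal G$, up to a small error,

$$Z=\operatorname{av}_{ij}\omega_{ij}(M_{ij})\xi_{ij}^2-\operatorname{av}_{ij}\gamma_i\xi_{ij}^2.\tag{10}$$

*Evaluation of (10).* Given $Q$, couple $(X_{ij},M_{ij})$ with the pair obtained by replacing $Q_j$ with $\bar Q_j$ and keeping $L_{ij}$. The rates differ by at most $R|Q_j-\bar Q_j|$, and the counts differ with probability at most $\tau R|Q_j-\bar Q_j|$. By (5) and (8), for each $i$ and up to small errors,

$$\operatorname{av}_jE_2[\omega_{ij}(M_{ij})X_{ij}|Q]=0,\qquad\operatorname{av}_jE_2[\omega_{ij}(M_{ij})(X_{ij}-h_{ij}(M_{ij}))^2|Q]=\Delta_i.\tag{11}$$

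Given $Q$, the first term of (10) is an average over $n$ independent columns, each contributing a variable with second moment $\lesssim1$. It therefore differs from its conditional mean by a small amount. Moreover,

$$E_2[\xi_{ij}^2|\theta,D_\tau]=TX_{ij}+T^2(X_{ij}-Q_jv_{ij})^2.$$

Lemma 10(iii) lets us replace $Q_jv_{ij}$ here by $h_{ij}(M_{ij})$. By (11), the first term of (10) is $T^2\Delta$ up to a small error.

For the second term, start from $a_i\gamma_i=\operatorname{av}_j\omega_{ij}(M_{ij})\rho_{ij}$. On $\mathcal G$ we may replace $\rho_{ij}$ by $\rho'_{ij}$, and then, by (6), by $Q_jv_{ij}$. The errors are small on average over $i$. Given $Q$, the resulting expression is an average of $n$ independent terms bounded by $R^2$. Its conditional mean is the first quantity in (11). Thus $\operatorname{av}_i|a_i\gamma_i|$ is small on $\mathcal G$.

Since $c|\gamma_i|\le|a_i\gamma_i|+|a_i-\bar P_i|$, and (5) gives $|a-\bar P|_1\le n^{-1/5}$, the average $\operatorname{av}_i|\gamma_i|$ is also small on $\mathcal G$. By Cauchy–Schwarz, so is the second term of (10). Consequently

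$$(Z-T^2\Delta)1_{\mathcal G}\to0\quad\text{in }\mathbb P_2\text{-probability}.\tag{12}$$

*The value under $B_1$.* Let $\mathcal F$ be the event $\max_i|F_i|\le n^{0.55}$. Under $\mathbb P_2$, the first sum in (9) has 40th moment $\lesssim n^{20}$. The second term is at most $TR\sqrt n\,\|Q-b\|$ in absolute value. A union bound and (6) show that $\mathcal F$ is typical.

Now work under $\mathbb P_1$, and condition on $D_\tau$ and all the row totals $Y_{i\cdot}$. This determines every $F_i$. The totals carry no information about $K$. The $G_i$ are therefore conditionally independent, with means $Y_{i\cdot}\operatorname{av}_jw_{ij}u_{ij}=0$ and variances at most

$$4Y_{i\cdot}+4Y_{i\cdot}^2\|U^i\|/n.$$

We have $E_1[Y_{i\cdot}^2|D_\tau]\lesssim n^2a_i$. By Cauchy–Schwarz and the mirror image of Lemma 10(ii), the expected variance, averaged over $i$, is $\lesssim n^{3/2}$. Hence

$$E_1[Z^21_{\mathcal F}]\lesssim\frac{n^{1.1}\,k\,n^{3/2}}{(kn)^2}\lesssim n^{-0.4}.\tag{13}$$

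By (12) and (13), the events $|Z-T^2\Delta|\le\varepsilon$ and $|Z|\le\varepsilon$ are both typical for every $\varepsilon>0$. They eventually intersect, because the overlap is bounded below. Thus $\Delta\to0$. □

### The Conditional Distributions

We now prove (a). Limits in this subsection are in probability over uniformly chosen indices.

Choose a row $i$ and distinct columns $j_1,\ldots,j_r$. Under the coupling of Lemma 9 for $\bar P$ and $\bar Q$, the two tables agree in these cells with probability tending to one. Under $\mathbb P_2^{\bar Q}$ the rates of these cells are independent. Lemma 8(ii) gives

$$d\big(\text{law of }(\bar P_iK_{ij_1},\ldots,\bar P_iK_{ij_r}),\ \nu^2_{ij_1}\otimes\cdots\otimes\nu^2_{ij_r}\big)\to0.\tag{14}$$

The mirror image also holds. The case $r=1$ gives $d(\nu^1_{ij},\nu^2_{ij})\to0$.

Put $\kappa_{ij}=\kappa(\nu^2_{ij})$. By Lemmas 11 and 8(i), $\nu^2_{ij}$ approaches the gamma law with the same mean and scale $\kappa_{ij}$, and

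$$\kappa_{ij}/(1+\tau\kappa_{ij})-\beta_i\to0.$$

The mirror image of Lemma 11, together with $d(\nu^1_{ij},\nu^2_{ij})\to0$, gives the same limit with numbers $\beta'_j$ in place of $\beta_i$.

Compare two independently chosen cells $(i,j)$ and $(i',j')$ through the cell $(i,j')$. The $\kappa_{ij}$ are bounded, so $\kappa_{ij}-\kappa_{i'j'}\to0$. Fixing a suitable second cell gives a bounded number $\kappa$ with $\kappa_{ij}-\kappa\to0$. Replace $\kappa$ by $\max(\kappa,1/n)$ to make it positive.

Let $m_{ij}=\bar P_i\bar K_{ij}$, which is the mean of $\nu^1_{ij}$, and let $\alpha_{ij}=m_{ij}/\kappa$. The $m_{ij}$ are bounded away from $0$ and $\infty$, and

$$\operatorname{av}_jm_{ij}=\bar P_i,\qquad\operatorname{av}_im_{ij}=\bar Q_j.$$

Let $W_{ij}$ be independent gamma variables with shapes $\alpha_{ij}$ and scale $\kappa$. We have shown that $\nu^1_{ij}$ and $\nu^2_{ij}$ both approach the law of $W_{ij}$.

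Under $\mathrm{Dir}(\alpha)$ we may write $n\theta_{j|i}=W_{ij}/\operatorname{av}_lW_{il}$. The denominator has mean $\bar P_i\ge c$ and variance $O(1/n)$. Together with (14), this proves (a) for the rows. The mirror image proves it for the columns, with the same $\alpha$.

### The Marginal Distributions

It remains to prove (b). For our choice of $\alpha$ we have $p_i=\bar P_i/k$, and so $z_i=\sqrt{n/\bar P_i}\,(P_i-\bar P_i)$.

Under $\mathbb P_2^Q$, the matrix $\zeta_{ij}=M_{ij}(T)/T-Q_j\bar L_{ij}$ has independent centered columns. Their covariance matrices are

$$\Lambda^j=(Q_j/T)\operatorname{diag}(\bar L_{1j},\ldots,\bar L_{kj})+Q_j^2\operatorname{Cov}(L_{1j},\ldots,L_{kj}).$$

By (1) and the mirror image of (14) with $r=2$, the covariances between different entries of a column of $L$ are bounded and tend to zero in mean square over the indices. With (5), this gives $\operatorname{av}_j\|\Lambda^j\|^2=o(k^2)$.

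The residual $e$ in (4) satisfies

$$e_i=\operatorname{av}_j\zeta_{ij}-\big(\bar L(\hat Q-Q)\big)_i,$$

and the last term has mean square $O(n^{-2})$. For a nonrandom vector $x$ with $|x|_2\le C$, the variable $\operatorname{av}_{ij}x_i\zeta_{ij}$ has variance at most $C^2\operatorname{av}_j\|\Lambda^j\|/(kn)=o(1/n)$.

Put $\tilde e_i=\sqrt{n/\bar P_i}\,e_i$. Taking $x$ to be a column of $\bar K$, and then $x_i=y_i/\sqrt{\bar P_i}$, we find that

$$\sqrt n\,|\bar Ke|_2\to0,\qquad\operatorname{av}_iy_i\tilde e_i\to0$$

in $\mathbb P_2$-probability.

Lemma 7 with $w_{ij}=1/\bar P_i$ shows that $\operatorname{av}_i\tilde e_i^2-\operatorname{av}_{ij}\zeta_{ij}^2/\bar P_i\to0$ in $\mathbb P_2$-probability. By the independence of the columns, the second average is concentrated at its conditional mean, which is

$$\operatorname{av}_{ij}\frac{Q_j\bar L_{ij}/T+Q_j^2\operatorname{Var}L_{ij}}{\bar P_i}=\frac1T+\kappa+o(1).$$

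Here we used (5), the identity $\bar P=\bar L\bar Q$, and the fact that the variance of $\nu^2_{ij}$ is $\kappa m_{ij}+o(1)$ on average.

The mirror image of this argument gives $\sqrt n\,|\bar Lf|_2\to0$ in $\mathbb P_1$-probability. Put $\hat z_i=\sqrt{n/\bar P_i}\,(\hat P_i-\bar P_i)$. By (4), the event $|\hat z-\tilde e|_2\le\varepsilon'$ is typical for every $\varepsilon'>0$. Therefore the event

$$|\operatorname{av}_i\hat z_i^2-\kappa-1/T|+|\operatorname{av}_iy_i\hat z_i|\le\varepsilon/2\tag{15}$$

is typical.

Under $\mathbb P_1^P$, the differences $\hat z_i-z_i$ are independent and centered. They have variances $P_i/(T\bar P_i)$ and fourth moments $\lesssim1$. By (5) and Chebyshev's inequality, with probability tending to one,

$$\operatorname{av}_i\hat z_i^2=\operatorname{av}_iz_i^2+1/T+o(1+|z|_2),\qquad\operatorname{av}_iy_i\hat z_i=\operatorname{av}_iy_iz_i+o(1).$$

Thus the $\mathbb P_1$-probability that (15) holds while the event in (b) fails tends to zero. By the conditioning rule, the prior probability of the event in (b) is bounded away from zero. The mirror image gives the statement for $\Pi_2$. This completes the proof of Theorem 2. □
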